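\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ek}{\widehat{\mathbb{E}}_k}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hg}{{\hat\gamma}}
\newcommand{\hgp}{{\hat\gamma'}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of Asymptotic Equivalence for Regularized Double Machine Learning in Partially Linear Endogenous Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Double machine learning (DML) with instrumental variables can be regularized to shorten its confidence intervals. The main theorem of Emmenegger and B\"uhlmann (2021) states that their data-driven regularized estimator, regDML, is asymptotically equivalent to DML, uniformly over laws. We give a short proof. It combines the convergence of cross-fitted residual moments with one exact identity for k-class estimators, and it needs neither a linear expansion nor a central limit theorem. The original proof tacitly requires the covariance between regressor and error to be of larger order than $N^{-1/2}$. We show that the theorem can fail without this requirement, and we determine exactly when it does. Thus, we prove the theorem for every sequence of laws for which it is true.
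\end{abstract}

\section{Introduction}

Partially linear models describe the effect of a regressor by a linear coefficient while other covariates are adjusted for nonparametrically. We study the model
\begin{equation}\label{eq:PLM}
Y=X^T\beta_0+g_Y(W)+h_Y(H)+\varepsilon_Y,
\end{equation}
where a hidden variable $H$ may make $X$ endogenous and an instrument $A$ is observed. The double machine learning (DML) estimator $\hat\beta$ of $\beta_0$ removes $W$ from $A$, $X$, and $Y$ with cross-fitted learners and applies two-stage least squares (TSLS) to the residuals \citep{Chernozhukov2018}.

To reduce its variance, \citet{EB2021}, henceforth EB, replace TSLS by a k-class estimator $\hat b^\gamma$, which has population value $b^\gamma$ and estimated asymptotic variance $\hat\sigma^2(\gamma)$. They choose $\hg$ by minimizing an estimated mean squared error and inflate it to $\hgp=a_N\hg$, where $a_N\to\infty$ arbitrarily slowly with the sample size $N$. The estimator $\hat b^{\hgp}$ is called regDML. Their main result, Theorem~4.4, states that
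\begin{equation}\label{eq:main}
\sqrt N\,\hat\sigma^{-1}(\hgp)\big(\hat b^{\hgp}-b^{\hgp}\big)=\sqrt N\,\sigma^{-1}(\hat\beta-\beta_0)+o_P(1)
\end{equation}
uniformly over laws, where $\sigma^2$ is the asymptotic variance of $\hat\beta$.

\subsection{Our Contribution}

First, we give a short proof of~\eqref{eq:main}. EB derive separate linear expansions for $\hat\beta$, for $\hat b^\gamma$ with fixed $\gamma$, and for $\hat b^{\gamma}$ with diverging $\gamma$. They also prove two variance consistency theorems, one of them by bounding sixteen terms. This takes seventeen auxiliary lemmas. Our proof rests on the exact identities
\begin{equation}\label{eq:identity}
b^\gamma-\beta_0=\frac{M_\gamma^{-1}\xi}{1+\gamma}
\qquad\text{and}\qquad
\hat b^\gamma-\hat\beta=\frac{\hat M_\gamma^{-1}\hat\xi}{1+\gamma}.
\end{equation}
Here, $\xi$ is the covariance between regressor and error after adjusting for $W$, and $M_\gamma$ is well conditioned on all of $[1,\infty]$. The numerators are smooth functions of residual second moments, so they differ by $O_P(N^{-1/2})$ uniformly in $\gamma\ge1$. Subtracting the identities shows that $\hat b^\gamma-b^\gamma$ and $\hat\beta-\beta_0$ are equivalent for any random $\gamma$ that diverges, at any rate. The second identity also shows that $\hg$ diverges, and the variance estimator is handled by continuity. The whole argument consists of Lemmas~\ref{lem:moments} and~\ref{lem:plugin} and the proof of Theorem~\ref{thm:main}. One further identity recovers both normal limits of EB, their Theorems~3.1 and~4.1.

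Second, we determine the scope of~\eqref{eq:main}. The proof of EB uses $\sqrt N\norm{\xi}\to\infty$. This is true for every fixed law with $\xi\neq0$, but it does not follow from their assumptions. Read literally, their theorem is false; see Example~\ref{ex:counter}. Theorem~\ref{thm:main} covers all sequences of laws with $\sqrt N\norm\xi\to\infty$, and Theorem~\ref{thm:sharp} decides all others.

\subsection{Additional Literature}

We know of no proof of~\eqref{eq:main} other than that of EB. The estimators and the influence function below are theirs. So is the idea of bounding $\hg$ from below by comparing the criterion with its value at $\gamma=\infty$; see their Theorem~4.3.

Residualization goes back to \citet{Robinson1988}. Lemma~\ref{lem:moments} is the standard cross-fitting argument of \citet{Chernozhukov2018}, and \citet{Shah2020} use the same decomposition of residual products. The interpolation to $L^4$ in its proof also appears in \citet{Aradillas2026}. Identities such as~\eqref{eq:identity} belong to the classical algebra of k-class estimators \citep{Theil1961,Oi1969}. The parametrization by $\gamma$ comes from anchor regression \citep{Anchor2021,Jakobsen2022}.

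\citet{DiTraglia2016} and \citet{Hansen2017} combine least squares and TSLS under endogeneity of order $N^{-1/2}$, where the weights stay random in the limit. We use this local framework in Theorem~\ref{thm:sharp}. Related mean squared error criteria are studied by \citet{Chaisemartin2020} and \citet{Rothenhausler2020}.

\medskip\noindent\textit{Outline of the Paper.}
Section~\ref{sect:model} states the assumptions. Section~\ref{sect:estimators} defines the estimators and treats fixed $\gamma$. Section~\ref{sect:gamma} contains the main theorem and describes its scope. Section~\ref{sect:conclusion} concludes. The proofs are in the appendix.

\medskip\noindent\textit{Notation.}
We write $\norm\cdot$ for the Euclidean or operator norm and $\norm\cdot_p$ for the $L^p(P)$ norm. For a covariance matrix $\sigma^2$, its symmetric square root is $\sigma$. A symmetric matrix is \emph{uniformly positive} if its eigenvalues exceed a positive constant that depends on neither $N$ nor $P$. A limit statement holds uniformly over classes of laws $\mathcal P_N$ exactly if it holds along every sequence $P_N\in\mathcal P_N$. We therefore fix such a sequence, write $P=P_N$, and suppress the dependence of population quantities on $N$.

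\section{The Identifiability Condition and Further Assumptions}\label{sect:model}

We observe $N$ iid copies of $(A,X,W,Y)$ from~\eqref{eq:PLM}, where $A\in\R^q$ and $X\in\R^d$ have fixed dimensions. Let $\eta^0(W)=\E[(A,X,Y)\mid W]$, and define
\[
R=(R_A,R_X,R_Y)=(A,X,Y)-\eta^0(W),\qquad U=R_Y-R_X^T\beta_0,
\]
\[
\Pi=\E[R_XR_A^T]\,\E[R_AR_A^T]^{-1},\qquad D_1=\E[R_XR_X^T],\qquad D_2=\Pi\,\E[R_AR_X^T].
\]
The matrix $D_1-D_2$ is the covariance of $R_X-\Pi R_A$ and hence positive semidefinite.

Independently of the data, the sample is split into a fixed number $K\ge2$ of folds $I_k$ of size $n=N/K$. The estimator $\hat\eta^k$ of $\eta^0$ is trained outside of $I_k$. For $i\in I_k$, let $\hat R_i=(A_i,X_i,Y_i)-\hat\eta^k(W_i)$.

\begin{assumption}\label{ass}
There are constants $p>4$ and $C<\infty$ and sequences $\delta_N,\Delta_N\to0$ such that the following holds for all $N$ and $P\in\mathcal P_N$.
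\begin{enumerate}
\item[(i)] The identifiability condition $\E[R_AU]=0$ holds, and $\E[R_AR_A^TU^2]$ is uniformly positive.
\item[(ii)] We have $\norm A_p+\norm X_p+\norm Y_p\le C$.
\item[(iii)] The matrices $\E[R_AR_A^T]$ and $D_2$ are uniformly positive.
\item[(iv)] For each $k$, with probability at least $1-\Delta_N$ over the training data, the error $e=(e_A,e_X,e_Y)=(\eta^0-\hat\eta^k)(W)$ satisfies $\norm e_p\le C$, $\norm e_2\le\delta_N$, and
\[
\norm{e_j}_2\norm{e_l}_2\le\delta_NN^{-1/2}\qquad\text{for } j\in\{A,X\},\ l\in\{A,X,Y\}.
\]
\end{enumerate}
\end{assumption}

All of these conditions are contained in Assumption~I.5 of EB.

\section{Formulation of the Estimators and their Asymptotic Properties}\label{sect:estimators}

The k-class normal equations weight least squares and TSLS by $1$ and $\gamma-1$. We rescale these weights so that $\gamma=\infty$ needs no separate treatment. For $\gamma\in[0,\infty]$, let
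\[
s_\gamma=\frac1{1+\gamma},\qquad t_\gamma=1-2s_\gamma,
\]
\[
M_\gamma=s_\gamma D_1+t_\gamma D_2,\qquad
v_\gamma=s_\gamma\E[R_XR_Y]+t_\gamma\Pi\,\E[R_AR_Y],\qquad
b^\gamma=M_\gamma^{-1}v_\gamma.
\]
Write $\Ek[g(R)]=n^{-1}\sum_{i\in I_k}g(\hat R_i)$. Replacing $\E$ by $\Ek$ defines $\hat\Pi^k$, $\hat D_1^k$, $\hat D_2^k$, $\hat M^k_\gamma$, and $\hat v^k_\gamma$. We drop the superscript $k$ to denote averages over the folds. The regularized estimator and the DML estimator are
\[
\hat b^\gamma=\hat M_\gamma^{-1}\hat v_\gamma\qquad\text{and}\qquad\hat\beta=\hat b^\infty.
\]
Their DML1 versions average $(\hat M_\gamma^k)^{-1}\hat v_\gamma^k$ over $k$ instead. The vectors in~\eqref{eq:identity} are
\[
\xi=\E[R_X(R_Y-R_X^Tb^\infty)]\qquad\text{and}\qquad
\hat\xi=\frac1K\sum_{k=1}^K\Ek[R_X(R_Y-R_X^T\hat\beta)].
\]

To define the variances, let $U_\gamma=R_Y-R_X^Tb^\gamma$ and $\theta_\gamma=\E[R_AR_A^T]^{-1}\E[R_AU_\gamma]$, and consider the quadratic polynomials
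\begin{equation}\label{eq:score}
f_\gamma(R)=s_\gamma R_XU_\gamma+t_\gamma\big(R_XR_A^T\theta_\gamma+\Pi R_A(U_\gamma-R_A^T\theta_\gamma)\big),
\qquad \phi_\gamma=M_\gamma^{-1}f_\gamma.
\end{equation}
Let $\hat\phi^k_\gamma$ arise from $\phi_\gamma$ by substituting $\hat M_\gamma$, $\hat b^\gamma$, $\hat\Pi^k$, and $\hat\theta_\gamma^k=\Ek[R_AR_A^T]^{-1}\Ek[R_A(R_Y-R_X^T\hat b^\gamma)]$. Put
\[
\sigma^2(\gamma)=\E[\phi_\gamma\phi_\gamma^T],\qquad
\hat\sigma^2(\gamma)=\frac1K\sum_{k=1}^K\Ek\big[\hat\phi^k_\gamma(\hat\phi^k_\gamma)^T\big],\qquad
\sigma^2=\sigma^2(\infty).
\]
For finite $\gamma$, these are the variances in Definition~J.1 and Theorem~J.3 of EB. Indeed, their score $\overline\psi'$ equals $(1+\gamma)f_\gamma$, because its two centering terms cancel by $\Pi\,\E[R_AR_A^T]=\E[R_XR_A^T]$. The same cancellation occurs on each fold.

We call the model \emph{regular at $\gamma$} if $M_\gamma$ and $\E[f_\gamma f_\gamma^T]$ are uniformly positive. Assumption~I.5 of EB imposes this at the finite values of $\gamma$ under consideration. Under Assumption~\ref{ass}, we have $b^\infty=\beta_0$, $\xi=\E[R_XU]$, $\theta_\infty=0$, and $f_\infty=\Pi R_AU$. The model is then regular at $\infty$, because $D_2=\Pi\,\E[R_AR_A^T]\Pi^T$ forces $\Pi\Pi^T$ to be uniformly positive. In particular, $\sigma^2$ is the usual TSLS sandwich variance, and it is uniformly positive.

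\begin{theorem}\label{thm:fixed}
Let $\gamma\in[0,\infty]$. Suppose that parts (ii)--(iv) of Assumption~\ref{ass} hold and that the model is regular at $\gamma$. Then $\hat\sigma^2(\gamma)=\sigma^2(\gamma)+o_P(1)$, and
\[
\sqrt N\,\sigma^{-1}(\gamma)(\hat b^\gamma-b^\gamma)=\frac1{\sqrt N}\sum_{i=1}^N\sigma^{-1}(\gamma)\phi_\gamma(R_i)+o_P(1)\stackrel d\to\mathcal N(0,I_d)
\]
uniformly over $\mathcal P_N$. The same expansion holds for the DML1 version.
\end{theorem}

Finite $\gamma$ gives Theorem~4.1 of EB, and $\gamma=\infty$ gives their Theorem~3.1.\footnote{Their Definition~I.1 prints $\tilde J_0^{-1/2}$ in the influence function where their proof, like ours, yields $J_0=D_2^{-1}\Pi$.} The proof of our main theorem does not use Theorem~\ref{thm:fixed}.

\section{Estimating the Regularization Parameter}\label{sect:gamma}

Let $a_N\to\infty$ be deterministic and nonnegative. Consider any measurable choice of
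\begin{equation}\label{eq:criterion}
\hg\in\argmin_{\gamma\in[0,\infty]}\ \tr\hat\sigma^2(\gamma)+N\norm{\hat b^\gamma-\hat\beta}^2,
\qquad\text{and let}\qquad\hgp=a_N\hg.
\end{equation}
Values of $\gamma$ at which $\hat M_\gamma$ is singular are left out. EB work with $d=1$ at this point, and then~\eqref{eq:criterion} is their criterion multiplied by $N$.

\subsection{Asymptotic Equivalence of regDML and DML}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. If $\sqrt N\norm\xi\to\infty$, or more generally if $\hgp\to\infty$ in probability, then~\eqref{eq:main} holds. Moreover,
\begin{equation}\label{eq:equiv}
\sqrt N(\hat b^{\hgp}-\hat\beta)=o_P(1)\qquad\text{and}\qquad\hat\sigma^2(\hgp)=\sigma^2+o_P(1).
\end{equation}
If $\hgp$ is replaced by $a_N\max\{\hg,1\}$, these conclusions hold under Assumption~\ref{ass} alone.
\end{theorem}

The conclusions are thus uniform over $\mathcal P_N$ if $\sqrt N\inf_{P\in\mathcal P_N}\norm\xi\to\infty$, and they are always uniform for $a_N\max\{\hg,1\}$. Together with Theorem~\ref{thm:fixed}, Equation~\eqref{eq:equiv} gives $\sqrt N\hat\sigma^{-1}(\hgp)(\hat b^{\hgp}-\beta_0)\stackrel d\to\mathcal N(0,I_d)$. The selection estimator regsDML of EB chooses between $\hat b^{\hgp}$ and $\hat\beta$, so it is also equivalent to $\hat\beta$.

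The condition on $\xi$ excludes no case that the original argument covers. Because $b^1-\beta_0=D_1^{-1}\xi$, it is precisely the assertion of Proposition~4.2 of EB for the constant sequence $\gamma_N=1$. Their Theorems~4.3 and~4.4 are deduced from that proposition, which is false if $\xi=0$.

\subsection{Vanishing Endogeneity}

It remains to consider laws along which $\sqrt N\xi$ is bounded. As in Theorem~4.4 of EB, let $d=1$. Their criterion ranges over all $\gamma\ge0$, so we read their assumption as regularity at each of these values. We only need it at $0$.

Let $\rho$ be the correlation of $\phi_0(R)$ and $\phi_\infty(R)$. We call $\{P_N\}$ \emph{exceptional} if, along some subsequence, $\sqrt N\xi$ is bounded and
\begin{equation}\label{eq:exceptional}
\lim\frac{\sigma(0)}{\sigma}<\lim\rho<1.
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $d=1$. Suppose that Assumption~\ref{ass} holds and that the model is regular at $0$. Then~\eqref{eq:main} holds along $\{P_N\}$ if and only if this sequence is not exceptional.
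\end{theorem}

Along an exceptional subsequence, $\hg$ equals $0$ with nonvanishing probability, and multiplication by $a_N$ then has no effect. The next example shows that this can happen.

\begin{example}\label{ex:counter}
Let $A$, $W$, $H_1$, and $H_2$ be independent and uniform on $\{-1,1\}$, and let
\[
X=A+2AH_1,\qquad Y=\beta_0X+(2+H_1)H_2.
\]
Take $\hat\eta^k=\eta^0=0$. We have $\E[R_AU]=\xi=0$, $U^2=5+4H_1$, $\Pi=D_2=1$, and $D_1=5$. Hence, $b^\gamma=\beta_0$, $\theta_\gamma=0$, and
\[
\phi_\gamma=\frac{(2H_1+\gamma)AU}{4+\gamma},\qquad
\sigma^2(\gamma)=\frac{20+16\gamma+5\gamma^2}{(4+\gamma)^2}.
\]
All variables are bounded and the model is regular at every $\gamma$, so Assumption~I.5 of EB holds for every $\gamma\ge0$. However, $\sigma(0)/\sigma=1/2$ and $\rho=4/5$. By Theorem~\ref{thm:sharp}, Equation~\eqref{eq:main} fails for this fixed law, whatever the choice of $a_N$.
\end{example}

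\section{Conclusion}\label{sect:conclusion}

After rescaling, the k-class DML estimators and their variance estimators are smooth functions of finitely many residual moments, up to and including $\gamma=\infty$. The equivalence of regDML and DML then follows by subtracting the two identities in~\eqref{eq:identity}. It can fail only if the endogeneity is at most of order $N^{-1/2}$ along a subsequence, and using $\max\{\hg,1\}$ in place of $\hg$ removes this exception.

\appendix

\section{Proofs of Section~\ref{sect:estimators}}

The two lemmas below only use parts (ii)--(iv) of Assumption~\ref{ass}.

\begin{lemma}\label{lem:moments}
Let $g$ be a monomial in the coordinates of $R$.
\begin{enumerate}
\item[(a)] If $g$ has degree two and is not $R_Y^2$, then
\[
\Ek[g(R)]=\frac1n\sum_{i\in I_k}g(R_i)+o_P(N^{-1/2})=\E[g(R)]+O_P(N^{-1/2}).
\]
\item[(b)] If $g$ has degree at most four, then $\Ek[g(R)]=\E[g(R)]+o_P(1)$.
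\end{enumerate}
\end{lemma}

\begin{proof}
Condition on training data for which the bounds in Assumption~\ref{ass}(iv) hold. The estimates below are uniform over such data, so the conclusions also hold unconditionally. On $I_k$, the $\hat R_i$ are iid copies of $R+e$. We have $\norm R_p\le2C$ by Jensen's inequality. By H\"older's inequality, $\norm e_4\le\delta_N^\alpha C^{1-\alpha}\to0$ with $\alpha=(p-4)/(2p-4)$.

(a) For $g(R)=R_jR_l$, where $j$ and $l$ index coordinates, we have
\[
g(R+e)-g(R)=R_je_l+e_jR_l+e_je_l.
\]
The first two terms are centered because $e$ is a function of $W$ and $\E[R\mid W]=0$. Their averages over $I_k$ therefore have $L^2$ norm at most $n^{-1/2}\norm R_4\norm e_4=o(N^{-1/2})$. The average of the third term has $L^1$ norm at most $\norm{e_j}_2\norm{e_l}_2\le\delta_NN^{-1/2}$. Markov's inequality gives the first equality, and Chebyshev's inequality gives the second.

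(b) The difference $|g(R+e)-g(R)|$ is at most a constant times $\norm e(1+\norm R+\norm e)^3$. By H\"older's inequality, its mean is $O(\norm e_4)=o(1)$. It remains to apply the weak law of large numbers to the $g(R_i)$. This law holds for row-wise iid arrays with a bounded moment of order greater than one, which here is $p/4$.
\end{proof}

\begin{lemma}\label{lem:plugin}
Let $M_{\gamma_0}$ be uniformly positive, which is always true for $\gamma_0=1$. The following statements hold uniformly in $\gamma\in[\gamma_0,\infty]$.
\begin{enumerate}
\item[(a)] The quantities $\Pi$, $M_\gamma$, $M_\gamma^{-1}$, $b^\gamma$, $\theta_\gamma$, $\xi$, and $\sigma^2(\gamma)$ are bounded, and $\sigma^2(\gamma)=\sigma^2+O(s_\gamma)$.
\item[(b)] The estimators $\hat\Pi^k$, $\hat M^k_\gamma$, $\hat M_\gamma^{-1}$, $\hat b^\gamma$, and $\hat\xi$ are within $O_P(N^{-1/2})$ of their population values.
\item[(c)] We have $\hat\sigma^2(\gamma)=\sigma^2(\gamma)+o_P(1)$.
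\end{enumerate}
\end{lemma}

\begin{proof}
The value $\gamma_0=1$ qualifies because $2M_1=D_1$ dominates $D_2$. Let $\mu$ be the vector of moments of $R$ of order at most four, and let $\hat\mu^k$ be its version under $\Ek$. By the definitions in Section~\ref{sect:estimators}, each estimator equals $F(s_\gamma,\hat\mu^1,\dots,\hat\mu^K)$ for a rational map $F$ that does not depend on $N$ or $P$. Its population value is $F(s_\gamma,\mu,\dots,\mu)$.

The only matrices inverted in forming $F$ are the versions of $\E[R_AR_A^T]$, $M_\infty=D_2$, and $M_\gamma$. At the points $(s_\gamma,\mu,\dots,\mu)$, all three are uniformly positive: $M_\gamma$ is affine in $s_\gamma$ and hence a convex combination of $M_{\gamma_0}$ and $M_\infty$. These points also form a bounded set. Thus, $F$ and its first derivatives are bounded within a fixed distance of this set. The mean value theorem in $s_\gamma$ gives~(a). The mean value theorem in the moments and Lemma~\ref{lem:moments} give~(b) and~(c), because the estimators in~(b) only involve the monomials of Lemma~\ref{lem:moments}(a).
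\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\gamma_0$ be as in Lemma~\ref{lem:plugin}. All remainders below are uniform in $\gamma\ge\gamma_0$. Split $U_\gamma$ into $R_A^T\theta_\gamma$ and $U_\gamma-R_A^T\theta_\gamma$, and use $\hat\Pi^k\Ek[R_AR_A^T]=\Ek[R_XR_A^T]$. This gives
\begin{align*}
\hat v^k_\gamma-\hat M^k_\gamma b^\gamma
&=s_\gamma\Ek[R_XU_\gamma]+t_\gamma\hat\Pi^k\Ek[R_AU_\gamma]\\
&=\Ek[f_\gamma]+t_\gamma(\hat\Pi^k-\Pi)\,\Ek[R_A(U_\gamma-R_A^T\theta_\gamma)].
\end{align*}
The same computation under $\E$ gives $\E[f_\gamma]=0$. The polynomial $R_A(U_\gamma-R_A^T\theta_\gamma)$ is centered by the definition of $\theta_\gamma$. Both polynomials have bounded coefficients and do not contain $R_Y^2$. By Lemmas~\ref{lem:moments}(a) and~\ref{lem:plugin}, the product term is $O_P(N^{-1})$, and
\[
\hat v^k_\gamma-\hat M^k_\gamma b^\gamma=\frac1n\sum_{i\in I_k}f_\gamma(R_i)+o_P(N^{-1/2})=O_P(N^{-1/2}).
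\]
Average over $k$ and multiply by $\hat M_\gamma^{-1}$. For DML1, multiply by $(\hat M^k_\gamma)^{-1}$ before averaging. Both inverses equal $M_\gamma^{-1}+o_P(1)$, so in both cases
\begin{equation}\label{eq:linear}
\sqrt N(\hat b^\gamma-b^\gamma)=G_\gamma+o_P(1),\qquad\text{where}\quad G_\gamma=\frac1{\sqrt N}\sum_{i=1}^N\phi_\gamma(R_i).
\end{equation}
Now let $\gamma=\gamma_0$ be the value in the theorem. By regularity, $\sigma^{-1}(\gamma)$ is bounded. Hence, the iid vectors $\sigma^{-1}(\gamma)\phi_\gamma(R_i)$ are centered, have covariance $I_d$, and have bounded moments of order $p/2>2$. Lyapunov's central limit theorem gives the normal limit. The claim on $\hat\sigma^2(\gamma)$ is Lemma~\ref{lem:plugin}(c).
\end{proof}

\section{Proofs of Section~\ref{sect:gamma}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The terms with weight $t_\gamma$ in $v_\gamma-M_\gamma\beta_0$ and in $\hat v_\gamma-\hat M_\gamma\hat\beta$ vanish by the TSLS normal equations. What remains is~\eqref{eq:identity}, that is,
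\[
M_\gamma(b^\gamma-\beta_0)=s_\gamma\xi\qquad\text{and}\qquad\hat M_\gamma(\hat b^\gamma-\hat\beta)=s_\gamma\hat\xi.
\]

Comparing the criterion~\eqref{eq:criterion} at $\hg$ and at $\infty$ gives $N\norm{\hat b^{\hg}-\hat\beta}^2\le\tr\hat\sigma^2(\infty)=O_P(1)$. We have $\norm{\hat M_\gamma}\le\norm{\hat D_1}+\norm{\hat D_2}=O_P(1)$ for all $\gamma\ge0$, and $\hat\xi=\xi+O_P(N^{-1/2})$. The second identity therefore yields
\begin{equation}\label{eq:basic}
s_{\hg}\sqrt N\norm\xi=O_P(1).
\end{equation}
If $\sqrt N\norm\xi\to\infty$, then $\hg$ and hence $\hgp$ diverge in probability.

We may thus assume $s_{\hgp}=o_P(1)$. With probability tending to one, $\hgp\ge1$, so that Lemma~\ref{lem:plugin} applies at $\hgp$. Subtracting the two identities gives
\[
\sqrt N(\hat b^{\hgp}-b^{\hgp})-\sqrt N(\hat\beta-\beta_0)
=s_{\hgp}\sqrt N\big(\hat M_{\hgp}^{-1}\hat\xi-M_{\hgp}^{-1}\xi\big)=s_{\hgp}O_P(1)=o_P(1).
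\]
The lemma also gives $\hat\sigma^2(\hgp)=\sigma^2+o_P(1)$ and $\sqrt N(\hat\beta-\beta_0)=O_P(1)$. Because $\sigma^2$ is bounded and uniformly positive, we have $\hat\sigma^{-1}(\hgp)=\sigma^{-1}+o_P(1)$. This proves~\eqref{eq:main}.

For~\eqref{eq:equiv}, it remains to bound the bias. We have $s_{\hgp}\le(s_{\hgp}+a_N^{-1})s_{\hg}$, so the first identity and~\eqref{eq:basic} give $\sqrt N(b^{\hgp}-\beta_0)=o_P(1)$. Finally, replacing $\hg$ by $\max\{\hg,1\}$ preserves~\eqref{eq:basic} and ensures $\hgp\ge a_N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $D_0=M_0=D_1-D_2$ and $\hat D_0=\hat M_0$. Theorem~\ref{thm:main} covers subsequences with $\sqrt N|\xi|\to\infty$. By a subsequence argument, we may thus assume that $\sqrt N\xi/D_0$, $\sigma(0)$, $\sigma$, and $\rho$ have finite limits $h$, $\sigma_0>0$, $\sigma_\infty>0$, and $\rho_*$. We must show that~\eqref{eq:main} fails exactly if $\rho_*<1$ and
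\[
\kappa:=\sigma_0(\rho_*\sigma_\infty-\sigma_0)>0.
\]
Lemma~\ref{lem:plugin} and~\eqref{eq:linear} apply with $\gamma_0=0$, so all remainders below are uniform in $\gamma\in[0,\infty]$.

With probability tending to one, $\hat D_0$ and $\hat D_2$ are positive. Then $w=\hat D_0/(\hat D_0+\gamma\hat D_2)$ is a decreasing bijection from $[0,\infty]$ to $[0,1]$, and
\begin{equation}\label{eq:weights}
\frac{s_\gamma}{\hat M_\gamma}=\frac w{\hat D_0},\qquad
\frac{t_\gamma}{\hat M_\gamma}=\frac{1-w}{\hat D_2}-\frac w{\hat D_0}.
\end{equation}
By~\eqref{eq:identity} and~\eqref{eq:linear}, we have
\[
\sqrt N(\hat b^\gamma-\hat\beta)=wT,\qquad\text{where}\quad T=\sqrt N(\hat b^0-\hat\beta)=G_0-G_\infty+h+o_P(1).
\]
Thus, $\hat b^\gamma$ and $\hat\theta^k_\gamma$ are affine in $w$. By~\eqref{eq:score} and~\eqref{eq:weights}, $\hat\phi_\gamma^k$ is quadratic in $w$. Hence, $\hat\sigma^2(\gamma)=\hat Q(w)$ for a polynomial $\hat Q$ of degree at most four.

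Because $\xi\to0$, Equation~\eqref{eq:identity} gives $b^\gamma-\beta_0\to0$ and therefore $\theta_\gamma\to0$. Up to $o_P(1)$, the coefficients of $\phi_\gamma$ are then those of $(s_\gamma R_X+t_\gamma\Pi R_A)U/\hat M_\gamma$, which are affine in $w$. So $\phi_\gamma-w\phi_0-(1-w)\phi_\infty$ is a centered quadratic polynomial in $R$ with coefficients $o_P(1)$. By~\eqref{eq:linear} and Lemma~\ref{lem:plugin}(c),
\begin{equation}\label{eq:local}
\begin{aligned}
\sqrt N(\hat b^\gamma-b^\gamma)&=wG_0+(1-w)G_\infty+o_P(1),\\
\hat Q(w)&=w^2\sigma_0^2+2w(1-w)\rho_*\sigma_0\sigma_\infty+(1-w)^2\sigma_\infty^2+o_P(1).
\end{aligned}
\end{equation}
Let $L=G_0/\sigma_0-G_\infty/\sigma_\infty$ and $\tau^2=\sigma_0^2-2\rho_*\sigma_0\sigma_\infty+\sigma_\infty^2$. Lyapunov's theorem gives $L\stackrel d\to\mathcal N(0,2-2\rho_*)$ and $T\stackrel d\to\mathcal N(h,\tau^2)$.

If $\rho_*=1$, then $L=o_P(1)$ and $\hat\sigma(\gamma)=w\sigma_0+(1-w)\sigma_\infty+o_P(1)$. Hence, $\sqrt N(\hat b^\gamma-b^\gamma)/\hat\sigma(\gamma)=G_\infty/\sigma_\infty+o_P(1)$ uniformly in $\gamma$, and~\eqref{eq:main} holds.

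Now let $\rho_*<1$, so that $\tau>0$. For polynomials of bounded degree, uniform convergence on $[0,1]$ implies uniform convergence of the derivatives. By~\eqref{eq:local}, the criterion~\eqref{eq:criterion} therefore satisfies
\begin{equation}\label{eq:derivative}
\frac12\frac{\mathrm d}{\mathrm dw}\big(\hat Q(w)+w^2T^2\big)=T^2-\kappa-(1-w)(T^2+\tau^2)+o_P(1).
\end{equation}

Suppose that $\kappa\le0$. At the minimizer $\hat w$, either $\hat w=0$ or the derivative is nonpositive. In both cases, $1-\hat w\ge T^2/(T^2+\tau^2)-o_P(1)$. The limit law of $T$ has no atom at $0$, so $1/\hg=\hat D_2\hat w/(\hat D_0(1-\hat w))=O_P(1)$. Thus, $\hgp\to\infty$ in probability, and Theorem~\ref{thm:main} gives~\eqref{eq:main}.

Suppose that $\kappa>0$. The probability of the event $\{T^2<\kappa/2\}$ tends to some $\pi_0>0$. On this event, up to a set of vanishing probability, the derivative~\eqref{eq:derivative} is negative on all of $[0,1]$. Then $\hat w=1$ and $\hgp=\hg=0$, so that
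\[
\sqrt N\,\hat\sigma^{-1}(\hgp)(\hat b^{\hgp}-b^{\hgp})-\sqrt N\,\sigma^{-1}(\hat\beta-\beta_0)=L+o_P(1).
\]
The limit law of $L$ has no atom at $0$, so there is an $\epsilon>0$ with $\lim P(|L|\le2\epsilon)<\pi_0/2$. For large $N$, the left-hand side thus exceeds $\epsilon$ in absolute value with probability at least $\pi_0/2$. Hence,~\eqref{eq:main} fails.
\end{proof}

\end{document}
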